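# A short proof of Hierarchical CoSaMP convergence on layers with at least two indices

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the convergence theorem of Colonnese et al. for Hierarchical Compressive Sampling Matching Pursuit (HCoSaMP). For a $K$-sparse signal and a layer of $n\ge 2$ indices with restricted isometry constant $\delta_n\le 0.1$, we obtain the stated decay $4^{-j}$, with noise constant 5 in place of 15. One recursion covers the first layer and the later ones, and the nested approximation property is not used. For a layer with a single index, we show that the printed statement is false and that it holds under $\delta_2\le 0.1$.

## 1 Introduction

Compressive sampling (CS) is concerned with reconstructing sparse signals from few linear measurements. Among greedy methods, the CoSaMP algorithm of Needell and Tropp [2] alternates the selection of large entries of a signal proxy, a least squares estimation, and a pruning step. Baraniuk et al. [3] adapted it to structured signals, using a nested approximation property (NAP) in their analysis.

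Building on these works, Colonnese et al. [1] introduced HCoSaMP, which reconstructs a signal over a growing sequence of index sets, called layers. Their Theorem 4.1 bounds the error after $j$ iterations by $4^{-j}$ times the signal norm plus 15 times the noise norm. Its hypothesis is that the restricted isometry constant of order equal to the layer size is at most 0.1.

The proof in [1] is the only one we know. It combines pseudo-inverse estimates, separate upper and lower bounds on the proxy, three results imported from [2], and the NAP. It also has a gap, since its inequality (33) can fail when the algorithm selects indices outside the layer.

Here we derive the theorem from one identity for the proxy and from the normal equations, without relying on any external result. The main observation is that each missed index of the signal can be exchanged for a wrongly selected one, and that this exchange does not increase the size of the layer. We keep the isometry hypothesis and the rate of [1] for every layer with at least two indices. This restriction is necessary, because the printed statement fails on one-index layers.

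Sections 2 and 3 fix the notation and the signal model. Section 4 recalls the algorithm, proves its convergence and discusses earlier work. Section 5 gives two explicit examples, and Section 6 concludes.

## 2 Restricted isometry basics

Let $\Phi$ be a real or complex $M\times N$ matrix. We write $\|v\|$ for the Euclidean norm, and $v_I$ for the vector equal to $v$ on the index set $I$ and to zero elsewhere. The restricted isometry constant $\delta_n$ [4] is the least $\delta$ such that

$$(1-\delta)\|v\|^2\le\|\Phi v\|^2\le(1+\delta)\|v\|^2$$

for all $v$ with at most $n$ non-zero entries.

Put $E=\Phi^*\Phi-\mathrm{Id}$. If $\delta_n\le0.1$, every principal submatrix of $\Phi^*\Phi$ of order at most $n$ has its eigenvalues in $[0.9,1.1]$. The corresponding submatrix of $E$ then has norm at most $0.1$, and the corresponding column submatrix of $\Phi$ has norm at most $\sqrt{1.1}<1.05$. Hence, for all vectors $v$ and $e$,

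$$\|(Ev)_I\|\le0.1\,\|v\|\qquad\text{if } |I\cup\operatorname{supp}v|\le n, \tag{1}$$

$$\|(\Phi^*e)_I\|\le1.05\,\|e\|\qquad\text{if } |I|\le n. \tag{2}$$

## 3 CS of a sparse signal on nested layers

Let $\alpha$ have at most $K$ non-zero entries, and let $y$ be a noisy observation of $\Phi\alpha$. Fix layers $\mathbb L_0\subset\mathbb L_1\subset\dots\subset\mathbb L_L=\{1,\dots,N\}$, and let $\alpha_i$ be the restriction of $\alpha$ to $\mathbb L_i$. Then

$$y=\Phi\alpha_i+e_i, \tag{3}$$

where $e_i$ collects the acquisition noise and the contribution of the coefficients outside $\mathbb L_i$.

We set $n_i=\max(|\mathbb L_i|,2)$. The condition $\delta_{n_i}\le0.1$ is thus exactly the hypothesis of [1], unless the layer has a single index.

## 4 Hierarchical CoSaMP

Given data $y$ and a layer $\Lambda$, one iteration maps an estimate $z$ supported in $\Lambda$ to a new estimate $z^+$:

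$$
\begin{aligned}
u&=\Phi^*(y-\Phi z),\\
\omega&=\operatorname{supp}(u_{2K}),\\
T&=(\omega\cap\Lambda)\cup\operatorname{supp}z,\\
z^+&=\arg\min\{\|y-\Phi v\|:\ \operatorname{supp}v\subseteq T\}.
\end{aligned}\tag{4}
$$

The vector $u$ is the *proxy* of $z$, and $u_{2K}$ keeps its $2K$ entries of largest magnitude, with ties broken arbitrarily. The further restriction of $z^+$ to $\Lambda$ prescribed in [1] has no effect, since $T\subseteq\Lambda$.

Algorithm 1 of [1] runs (4) on $\mathbb L_0$, starting from zero. Algorithm 2 works on $\mathbb L_i$, $i\ge1$, given an estimate $\hat\alpha_{i-1}$ from the preceding layer. It appears in [1] in two forms, and we treat both.$^{\mathrm a}$

(a) *Warm start*, as in the pseudocode. The iteration runs on the data $y$ and starts from $\hat\alpha_{i-1}$, the last iterate of the preceding layer. Its iterates $\alpha_i^{(j)}$ approximate $\alpha_i$.

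(b) *Residual form*, as in the convergence proof of [1]. The iteration runs on the data $y-\Phi\hat\alpha_{i-1}$ and starts from zero. Its iterates $\beta_i^{(j)}$ approximate the increment $\beta_i=\alpha_i-\alpha_{i-1}$.

We call $z$ a *fit* if it is the least squares solution on some set $T\subseteq\Lambda$, zero being the fit on the empty set. In each of the above cases, the starting vector and all the iterates are fits. By the normal equations, the proxy of a fit vanishes on $T$, and in particular on $\operatorname{supp}z$.

### 4.1 HCoSaMP convergence on a sparse signal

As in [1], the theorem has one part for each algorithm.

**Theorem 4.1 (Part I: Convergence of Algorithm 1).** *Let $\alpha_0$ be $K$-sparse and supported in $\mathbb L_0$, let $y=\Phi\alpha_0+e_0$, and assume $\delta_{n_0}\le0.1$, where $n_0=\max(|\mathbb L_0|,2)$. Then, for all $j\ge0$,*

$$\|\alpha_0-\alpha_0^{(j)}\|\le4^{-j}\|\alpha_0\|+5\|e_0\|.$$

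*Proof.* We argue on a general layer, so that the same computation serves for Part II. Let $n\ge2$, $|\Lambda|\le n$ and $\delta_n\le0.1$. Let $y=\Phi x+e$ with $x$ supported in $\Lambda$, and put $\varepsilon=\|e\|$.

Consider a fit $z$ on a set $T\subseteq\Lambda$. Its error $s=x-z$ is supported in $\Lambda$, and its proxy is

$$u=s+Es+\Phi^*e. \tag{5}$$

By (1) and (2),

$$\|(u-s)_\Lambda\|\le0.1\|s\|+1.05\,\varepsilon. \tag{6}$$

Put $p=\|s_T\|$ and $m=\|s_{T^c}\|=\|x_{T^c}\|$. Since $u_T=0$, (6) gives $p\le0.1(m+p)+1.05\varepsilon$, whence $p\le m/9+1.17\varepsilon$. The triangle inequality in the plane gives $\sqrt{m^2+p^2}\le\sqrt{82/81}\,m+1.17\varepsilon$, and so

$$\|x-z\|\le1.007\,\|x_{T^c}\|+1.17\,\varepsilon. \tag{7}$$

It remains to bound the part of $x$ that an iteration misses. The next lemma, proved in the Appendix, does this.

**Lemma 4.1.** *In the above setting, let $z$ be a fit such that $x$ has at most $2K$ non-zero entries outside $\operatorname{supp}z$. Then the set $T$ built from $z$ in (4) satisfies*

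$$\|x_{T^c}\|\le0.2462\,\|x-z\|+2.55\,\varepsilon. \tag{8}$$

If $x$ is $K$-sparse, the lemma applies to every fit. Applying (7) to $z^+$ and inserting (8), we obtain

$$\|x-z^+\|\le0.248\,\|x-z\|+3.76\,\varepsilon .$$

Since $3.76=5(1-0.248)$, the iterates issued from any fit $z^{(0)}$ satisfy

$$\|x-z^{(j)}\|-5\varepsilon\le0.248^{\,j}\left(\|x-z^{(0)}\|-5\varepsilon\right). \tag{9}$$

Taking $x=\alpha_0$ and $z^{(0)}=0$ proves Part I. $\square$

**Theorem 4.1 (Part II: Convergence of Algorithm 2).** *Let $\alpha$ be $K$-sparse, let $i\ge1$, and assume $\delta_{n_i}\le0.1$, where $n_i=\max(|\mathbb L_i|,2)$.*

*(a) In the warm-start form, with $e_i$ as in (3), at every iteration $j\ge1$,*

$$\|\alpha_i-\alpha_i^{(j)}\|\le4^{-j}\|\alpha_i\|+5\|e_i\|.$$

*(b) In the residual form, for any vector $\hat\alpha_{i-1}$ and all $j\ge0$,*

$$\|\beta_i-\beta_i^{(j)}\|\le4^{-j}\|\beta_i\|+5\|\tilde e_i\|,\qquad \tilde e_i=e_i-\Phi(\hat\alpha_{i-1}-\alpha_{i-1}).$$

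For two layers, $\tilde e_1$ is the noise term of equation (22) in [1].

*Proof.* (a) Take $x=\alpha_i$ and $e=e_i$. The starting vector is a fit, so (7) gives $\|x-z^{(0)}\|-5\varepsilon\le1.007\|x\|$. The claim follows from (9), because $1.007\cdot0.248<1/4$.

(b) The data equal $\Phi\beta_i+\tilde e_i$, so (9) applies with $x=\beta_i$ and $z^{(0)}=0$. $\square$

### 4.2 Related works

The plan of bounding the missed part of the signal and then the least squares error comes from Needell and Tropp [2], as does the comparison of the proxy on missed and on wrongly selected indices. The use of $\Phi^*\Phi-\mathrm{Id}$ and of the normal equations in place of pseudo-inverse estimates follows Foucart [5,6]. In particular, (7) is a form of a known estimate; see [6] and [7, Lemma 5]. Cutting index sets into blocks is also standard; see [2, Corollary 3.4] and the square root lifting inequality in [8]. When $\Lambda$ is the whole index set, (4) is essentially generalized orthogonal matching pursuit [9].

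The short analyses of CoSaMP in [5,7] do not directly give Theorem 4.1. They apply the isometry to the error support together with the selected indices, and this union can be larger than the layer. Raising the order of the isometry is too costly. For even $n$, [2, Corollary 3.4] turns $\delta_n\le0.1$ into $\delta_{2n}\le0.4$. At $\delta=0.4$, the factor $\sqrt{2\delta^2/(1-\delta^2)}$ obtained in [7] for selection followed by least squares exceeds 0.6.

What we add is the observation that the wrongly selected indices can take the place of the missed ones. Block cutting is then needed only for the missed part of the error, and its cost is absorbed on the left-hand side of the inequality. This replaces the appeal to the NAP in [1].

The isometry hypothesis, which we inherit from [1], remains strong on large layers. On the last layer it requires $M\ge N$.

## 5 Numerical examples

Both examples are noise-free and can be checked by hand. In both, the signal lies in $\mathbb L_0$ and its non-zero entries have distinct magnitudes, so the NAP of [1] holds.

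### 5.1 A layer with one index

Take $K=1$, $\mathbb L_0=\{1\}$, $\alpha=(1,0,0)$ and the $1\times3$ matrix $\Phi=(1,\ 1.04,\ 1.04)$. Then $\delta_1=0.0816<0.1$.

The proxy of zero is $(1,1.04,1.04)$, so $\omega=\{2,3\}$ and $T=\emptyset$. Every iterate is zero and the error stays equal to 1. The statement printed in [1] is therefore false for one-index layers.

### 5.2 A layer with two indices

Take $N=5$, $K=2$ and $\mathbb L_0=\{1,2\}$. Let $G$ be the symmetric matrix with unit diagonal, with $G_{12}=-0.1$, with $G_{1k}=G_{2k}=0.1$ for $k=3,4,5$, and with zeros in the remaining positions. It is strictly diagonally dominant, hence positive definite, and $\Phi=G^{1/2}$ has $\delta_2=0.1$.

For $\alpha=(1,0.22,0,0,0)$, the first proxy is

$$u=G\alpha=(0.978,\ 0.12,\ 0.122,\ 0.122,\ 0.122).$$

Thus $\omega\cap\mathbb L_0=\{1\}$, whereas the error has support $\{1,2\}$. Inequality (33) of [1] would give $\|u-u_{\{1\}}\|\le\|u-u_{\{1,2\}}\|$, which is false.

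The first iterate is $(0.978,0,0,0,0)$, and its error exceeds $0.215\|\alpha\|$. Hence $4^{-j}$ cannot be replaced by $0.215^{\,j}$ in Theorem 4.1.

## 6 Conclusion

We have proved both parts of the HCoSaMP convergence theorem for $K$-sparse signals from a single recursion, with the original rate and a smaller noise constant. The original isometry hypothesis suffices on every layer with at least two indices. On a one-index layer it does not, and $\delta_2\le0.1$ restores the result.

## Endnote

$^{\mathrm a}$ The output line of Algorithm 2 in [1] adds the earlier estimates to the last iterate. This addition belongs to form (b). In form (a), the last iterate is already fitted to all of $y$, and the addition would count the inner layers twice.

One may also run form (a) and compare $\beta_i$ with the correction $\alpha_i^{(j)}-\hat\alpha_{i-1}$. As long as no coefficient on $\operatorname{supp}\hat\alpha_{i-1}$ becomes exactly zero, Lemma 4.1 applies with $x=\hat\alpha_{i-1}+\beta_i$ and $e=\tilde e_i$. Under that proviso, (9) gives the bound of Part II(b) for this correction too.

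## Appendix

*Proof of Lemma 4.1.* Let $s=x-z$, $S=\operatorname{supp}x\setminus\operatorname{supp}z$ and $A=S\setminus\omega$. Since $S\subseteq\Lambda$, we have $A=\operatorname{supp}x\setminus T$, and so $x_{T^c}=s_A$. Put $a=\|s_A\|$ and $c=\|s-s_A\|$, so that $a^2+c^2=\|s\|^2$.

We first find a set $B$ such that

$$B\cap\operatorname{supp}s=\emptyset,\qquad|B|\le|A|,\qquad\|u_A\|\le\|u_B\|.$$

If $u_A=0$, take $B=\emptyset$. Otherwise a non-zero entry of $u$ was discarded, so $|\omega|=2K\ge|S|$, and hence $|\omega\setminus S|\ge|S\setminus\omega|=|A|$. Choose $|A|$ indices in $\omega\setminus S$. At each of them, $|u|$ is at least as large as anywhere on $A$. Deleting those in $\operatorname{supp}z$, where $u$ vanishes, leaves the required set $B$.

By (6), $a\le\|u_A\|+0.1\|s\|+1.05\varepsilon$. Since $s_B=0$, (5) and (2) give $\|u_B\|\le\|(Es)_B\|+1.05\varepsilon$. Therefore

$$a\le0.1\|s\|+\|(Es)_B\|+2.1\,\varepsilon. \tag{10}$$

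The vector $s-s_A$ is supported in $\Lambda\setminus A$, and $|B|+|\Lambda\setminus A|\le n$. By (1), it contributes at most $0.1c$ to $\|(Es)_B\|$.

For $s_A$, cut $A$ into two parts $A',A''$ of size at most $\lceil n/2\rceil$, and cut $B$ into $q$ parts of size at most $\lfloor n/2\rfloor$. We can take $q=2$ if $|A|<n$. If $|A|=n$, we can take $q=3$, because $n\ge2$. By (1), on each part of $B$ the vector $Es_A$ has norm at most $0.1(\|s_{A'}\|+\|s_{A''}\|)\le0.1\sqrt2\,a$. Summing squares over the $q$ parts, we get

$$\|(Es)_B\|\le0.1\left(c+\sqrt{2q}\,a\right)\le0.1\left(1.75\,a+1.031\,\|s\|\right). \tag{11}$$

For $q=2$, the last step is the Cauchy–Schwarz inequality $c+a/4\le\sqrt{17/16}\,\|s\|\le1.031\|s\|$. For $q=3$, we have $A=\Lambda$, so $c=0$ and $a=\|s\|$, and the last step follows from $\sqrt6\le2.781$.

Inserting (11) in (10) gives $0.825\,a\le0.2031\|s\|+2.1\varepsilon$, which implies (8). $\square$

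## References

1. S Colonnese, S Rinauro, K Mangone, M Biagi, R Cusani, G Scarano, Hierarchical CoSaMP for compressively sampled sparse signals with nested structure. *EURASIP J. Adv. Signal Process.* **2014**, 80 (2014)
2. D Needell, JA Tropp, CoSaMP: iterative signal recovery from incomplete and inaccurate samples. *Appl. Comput. Harmon. Anal.* **26**, 301–321 (2009). arXiv:0803.2392
3. RG Baraniuk, V Cevher, MF Duarte, C Hegde, Model-based compressive sensing. *IEEE Trans. Inf. Theory* **56**(4), 1982–2001 (2010)
4. EJ Candès, T Tao, Decoding by linear programming. *IEEE Trans. Inf. Theory* **51**, 4203–4215 (2005)
5. S Foucart, Sparse recovery algorithms: sufficient conditions in terms of restricted isometry constants, in *Approximation Theory XIII: San Antonio 2010* (Springer, New York, 2012)
6. S Foucart, Hard thresholding pursuit: an algorithm for compressive sensing. *SIAM J. Numer. Anal.* **49**(6), 2543–2563 (2011)
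7. C-B Song, S-T Xia, X-J Liu, Improved analyses for SP and CoSaMP algorithms in terms of restricted isometry constants (2013). arXiv:1309.6073
8. TT Cai, L Wang, G Xu, New bounds for restricted isometry constants. *IEEE Trans. Inf. Theory* **56**(9), 4388–4394 (2010). arXiv:0911.1564
9. J Wang, S Kwon, B Shim, Generalized orthogonal matching pursuit. *IEEE Trans. Signal Process.* **60**(12), 6202–6216 (2012). arXiv:1111.6664
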